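\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[margin=3.2cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dex}{\delta x}
\newcommand{\deu}{\delta u}

\title[A short proof of strong bi-metric regularity]{A short proof of strong bi-metric regularity in affine optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider control-affine optimal control problems with smooth data, a convex compact control set and a free terminal state. Dom\'inguez Corella, Quincampoix and Veliov proved that the optimality map of such a problem is strongly bi-metrically regular if a uniform $L^1$ growth condition and a symmetry condition hold at the reference solution. We give a short, self-contained proof based on Gronwall's inequality, Taylor's formula and the minimization of a perturbed cost. It needs neither a linearization theorem nor a calculus of normal cones. The same proof works when the second variation in the growth condition is multiplied by $1/2$. An example shows that the resulting condition is strictly weaker, and that no smaller positive factor suffices.
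\end{abstract}

\maketitle

\section{Introduction} \label{SIntro}

Error estimates for numerical methods in optimal control often rest on the Lipschitz stability of the Pontryagin system under perturbations. For coercive problems such stability was established by Dontchev and Hager \cite{DH}. Problems that are affine in the control are not coercive, and Quincampoix and Veliov \cite{QV} proposed for them a notion of stability involving two metrics, \emph{strong bi-metric regularity} (Sbi-MR). It was developed in \cite{PSV,QSV,DQV}; see also the survey \cite{JOV}. We study it for the problem
\begin{equation} \label{Ecost}
\min \Big\{ J(u) := \int_0^T \big[ w(t,x(t)) + \la s(t,x(t)), u(t) \ra \big] \dd t \Big\}
\end{equation}
subject to
\begin{gather}
\dot x(t) = a(t,x(t)) + B(t,x(t))u(t), \qquad x(0) = x^0 \in \R^n, \label{Estate} \\
u(t) \in U \subset \R^m \quad \text{for a.e. } t \in [0,T]. \label{Econtrol}
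\end{gather}
The horizon $T$ and the point $x^0$ are given, and $\U$ denotes the set of measurable functions satisfying \eqref{Econtrol}. The Pontryagin system of this problem is an inclusion $0 \in F(y)$ for the triple $y=(x,p,u)$ of state, co-state and control. The \emph{optimality map} $F$ is written out in Section~\ref{Scond}.

To recall the notion, let $(Y,d_Y)$ and $(Z,d_Z)$ be metric spaces, and let $\tilde Z \subset Z$ carry a second metric $d_{\tilde Z}$ such that $d_Z \le c\, d_{\tilde Z}$ on $\tilde Z$ for some constant $c$. We write $\B_X(x;r)$ for a closed ball in a metric space $X$.

\begin{definition} \label{Dreg}
A map $\Phi : Y \rightrightarrows Z$ is \emph{strongly bi-metrically regular} at $\hat y$ for $\hat z \in \Phi(\hat y) \cap \tilde Z$, with disturbance space $\tilde Z$, if there are $\alpha,\beta>0$ and $\kappa \ge 0$ such that $\Phi^{-1}(z) \cap \B_Y(\hat y;\alpha)$ consists of exactly one point $y(z)$ for each $z \in \B_{\tilde Z}(\hat z;\beta)$, and
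\[
d_Y(y(z),y(z')) \le \kappa\, d_Z(z,z') \qquad \text{for all } z,z' \in \B_{\tilde Z}(\hat z;\beta).
\]
\end{definition}

Dom\'inguez Corella, Quincampoix and Veliov \cite[Theorem 2.1]{DQV} proved that $F$ has this property under a growth condition and a symmetry condition, without convexity of $J$. Their proof is the only one known to us. It first replaces $F$ by its linearization, using \cite[Theorem 3.1]{QSV}, which in turn rests on a Lyusternik--Graves theorem for two metrics. It then reduces the linearized system to a variational inequality for the control, and solves the latter with the help of a sum rule for normal cones in $L^1$.

Our aim is to prove the same theorem directly. A disturbance $z$ of the Pontryagin system corresponds to a perturbed cost $J_z$. A Taylor expansion shows that $J_z$ grows quadratically around each of its stationary controls near the reference control. Comparing two perturbed costs then gives a single inequality, \eqref{Ekey}, from which existence, uniqueness and Lipschitz dependence all follow. The linearization theorem, the regularity of the linearized map and the sum rule are not needed. The argument also allows the second variation in the growth condition to be multiplied by $1/2$, which weakens that condition.

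The ingredients have precedents. Deriving Lipschitz stability from quadratic growth by comparing two costs is a classical device \cite[Proposition 4.32]{BS}. For the relation between growth, stability and strong regularity see \cite[Chapter 5]{BS} and \cite{DL,DLe}. The condition with the factor $1/2$, imposed at the reference control only, is a known sufficient condition for optimality; see Osmolovskii and Veliov \cite{OV} and \cite[Section 4]{DQV}. From \cite{DQV} we keep two ideas, applied there to the linearized problem: symmetry removes the control from the derivative of the switching function, and a solution can be found by minimizing over an $L^1$ ball. Such localized minimization is also used in \cite{DW}.

Section~\ref{Scond} contains the assumptions and the theorem, and Section~\ref{Sproof} the proof. Section~\ref{Sspec} shows by an example that the factor $1/2$ is sharp.

\section{Sufficient conditions for strong bi-metric regularity} \label{Scond}

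All function spaces are over $[0,T]$. The norm of $L^k$ is $\|\cdot\|_k$, that of $W^{1,k}$ is $\|x\|_{1,k} := \|x\|_k + \|\dot x\|_k$, and $\la \sigma,u \ra_1 := \int_0^T \la \sigma(t),u(t) \ra \dd t$. Variables in subscripts indicate derivatives, and $\top$ indicates transposition. We put
\begin{gather*}
f(t,x,u) := a(t,x) + B(t,x)u, \qquad g(t,x,u) := w(t,x) + \la s(t,x),u \ra, \\
H(t,x,p,u) := g(t,x,u) + \la p, f(t,x,u) \ra .
\end{gather*}
The vector $\nabla_u H = B^\top p + s$ and its $(m \times n)$ Jacobian $H_{ux}$ with respect to $x$ do not depend on $u$.

\medskip\noindent
\emph{Assumption (A1).} The control set $U$ is convex and compact. The functions $a,B,w,s$ are twice differentiable in $(t,x)$, with locally Lipschitz derivatives. There is a number $M$ such that, for every $u \in \U$, the equations
\[
\dot x = f(t,x,u), \quad x(0)=x^0, \qquad \dot p = -\nabla_x H(t,x,p,u), \quad p(T)=0
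\]
have solutions on $[0,T]$, and\footnote{In \cite{DQV} this bound is recorded as a consequence of global Lipschitz continuity, and it is needed there, as here, to define $Y$. Listing it in (A1) is therefore no additional restriction. Nothing below changes if both $M$ and $\bar M$ are understood as bounds for $\|x\|_{1,\infty}$ and $\|p\|_{1,\infty}$.}
\begin{equation} \label{EM}
\max\{ \|x\|_\infty, \|\dot x\|_\infty, \|p\|_\infty, \|\dot p\|_\infty \} \le M .
\end{equation}

\medskip
Fix any $\bar M > M$. Let $Y$ be the set of $y=(x,p,u) \in W^{1,\infty} \times W^{1,\infty} \times \U$ that satisfy $x(0)=x^0$, $p(T)=0$ and \eqref{EM} with $\bar M$ in place of $M$. Its metric is induced by
\[
\|y\| := \|x\|_{1,1} + \|p\|_{1,1} + \|u\|_1 .
\]
The disturbances $z=(\xi,\pi,\rho)$ belong to $Z := L^\infty \times L^\infty \times L^\infty$ or to $\tilde Z := L^\infty \times L^\infty \times W^{1,\infty}$, with the respective norms
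\[
\|z\|_Z := \|\xi\|_1 + \|\pi\|_1 + \|\rho\|_\infty, \qquad
\|z\|_\sim := \|\xi\|_\infty + \|\pi\|_\infty + \|\rho\|_{1,\infty}.
\]
Thus $\|z\|_Z \le \max\{1,T\} \|z\|_\sim$. The optimality map $F : Y \rightrightarrows Z$ is
\[
F(y) := \begin{pmatrix} -\dot x + f(\cdot,x,u) \\ \dot p + \nabla_x H(\cdot,y) \\ \nabla_u H(\cdot,y) + N_\U(u) \end{pmatrix},
\]
where $N_\U(u)$ is the set of $\nu \in L^\infty$ such that, for a.e.\ $t$, $\la \nu(t), e - u(t) \ra \le 0$ for all $e \in U$.

Let $\hat y = (\hat x,\hat p,\hat u) \in Y$ solve $0 \in F(\hat y)$. A hat over a function means evaluation along $\hat y$. In particular, $\hat B(t) = B(t,\hat x(t))$, and we set $\hat A := \hat f_x$ and $\hat\sigma := \nabla_u \hat H$. The second variation is
\[
\Gamma(\deu) := \la \hat H_{xx} \dex, \dex \ra_1 + 2 \la \hat H_{ux} \dex, \deu \ra_1,
\quad \text{where} \quad \dot{\dex} = \hat A \dex + \hat B \deu, \quad \dex(0)=0 .
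\]
We state the growth condition with a parameter $\theta>0$.

\medskip\noindent
\emph{Assumption (A2$_\theta$).} For some positive $c_0,\alpha_0,\gamma_0$, the inequality
\begin{equation} \label{EA2}
\la \sigma, v-u \ra_1 + \theta\, \Gamma(v-u) \ge c_0 \|v-u\|_1^2
\end{equation}
holds whenever $u,v \in \U \cap \B_{L^1}(\hat u;\alpha_0)$, $\sigma \in \B_{W^{1,\infty}}(\hat\sigma;\gamma_0)$ and $\sigma \in -N_\U(u)$.

\medskip
Assumption (A2) of \cite{DQV} is (A2$_1$), so the case $\theta=1$ of the next result is \cite[Theorem 2.1]{DQV}.

\begin{thm} \label{Tmain}
Assume (A1), and let $\hat y \in Y$ satisfy $0 \in F(\hat y)$. Suppose that (A2$_\theta$) holds with $\theta=1$ or with $\theta=1/2$, and that $\hat H_{ux}(t)\hat B(t)$ is symmetric for a.e.\ $t \in [0,T]$. Then $F$ is strongly bi-metrically regular at $\hat y$ for zero, with disturbance space $\tilde Z$.
\end{thm}

\section{Proof of the main result} \label{Sproof}

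The first term in \eqref{EA2} is nonnegative because $\sigma \in -N_\U(u)$. Hence (A2$_1$) implies (A2$_{1/2}$), with $c_0$ halved, and we may assume (A2$_{1/2}$).

Multiply $a,B,w,s$ by a smooth compactly supported function of $x$ that equals one for $|x| \le \bar M+1$. This changes neither $F$ nor the assumptions. We may therefore suppose that these functions and their derivatives up to order two are bounded and Lipschitz on $[0,T] \times \R^n$. Below, $C$ denotes positive constants independent of the controls, the disturbances and the radius $r$.

\medskip\noindent
\textbf{Step 1.} We associate a cost with each disturbance. For $u \in \U$ and $z=(\xi,\pi,\rho) \in \tilde Z$ with $\|z\|_\sim \le 1$, the equations
\begin{equation} \label{Exp}
\dot x = f(t,x,u) - \xi, \quad x(0)=x^0, \qquad \dot p = -\nabla_x H(t,x,p,u) + \pi, \quad p(T)=0
\end{equation}
have unique solutions $x = x[u,z]$ and $p = p[u,z]$. They are uniformly bounded in $W^{1,\infty}$, since $f$ is bounded and the second equation is linear in $p$ with bounded coefficients. Define
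\begin{gather*}
y[u,z] := (x,p,u), \qquad \sigma[u,z] := \nabla_u H(\cdot,x,p) - \rho, \\
J_z(u) := \int_0^T g(t,x,u) \dd t - \la \pi,x \ra_1 - \la \rho,u \ra_1 .
\end{gather*}
Call $u$ \emph{stationary for} $z$ if $\sigma[u,z] \in -N_\U(u)$. By the definition of $F$, for $y=(x,p,u) \in Y$,
\begin{equation} \label{Eequiv}
z \in F(y) \iff y = y[u,z] \text{ and $u$ is stationary for $z$}.
\end{equation}

If $x',p'$ correspond to a second pair $(v,z')$, then almost everywhere
\begin{align*}
|\dot x - \dot x'| &\le C(|x-x'| + |u-v|) + |\xi-\xi'|, \\
|\dot p - \dot p'| &\le C(|p-p'| + |x-x'| + |u-v|) + |\pi-\pi'| .
\end{align*}
Gronwall's inequality gives
\begin{equation} \label{EGron}
\|y[u,z] - y[v,z']\| + \|\sigma[u,z] - \sigma[v,z']\|_\infty \le C \big( \|u-v\|_1 + \|z-z'\|_Z \big),
\end{equation}
and the same bound for $\|x-x'\|_\infty + \|p-p'\|_\infty$. For $v=u$ and $z'=0$, the two pointwise inequalities then yield $\|x-x'\|_{1,\infty} + \|p-p'\|_{1,\infty} \le C\|z\|_\sim$. Since $\bar M > M$, there is thus $\beta_0 \in (0,1]$ such that
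\begin{equation} \label{EinY}
y[u,z] \in Y \qquad \text{whenever } u \in \U \text{ and } \|z\|_\sim \le \beta_0 .
\end{equation}

\medskip\noindent
\textbf{Step 2.} We prove two estimates on the convex sets
\[
K_r := \U \cap \B_{L^1}(\hat u;r), \qquad 0 < r \le 1 .
\]
By Step 1, for $u \in K_r$ and $\|z\|_\sim \le r$,
\begin{equation} \label{Eclose}
\|x[u,z] - \hat x\|_\infty + \|p[u,z] - \hat p\|_\infty + \|\sigma[u,z] - \hat\sigma\|_\infty \le Cr .
\end{equation}

\begin{lem} \label{Lswitch}
There is $C_1>0$, independent of $r$, such that $\|\sigma[u,z] - \hat\sigma\|_{1,\infty} \le C_1 r$ for all $u \in K_r$ and $\|z\|_\sim \le r$.
\end{lem}

\begin{proof}
Differentiating $\sigma = \sigma[u,z]$ and using \eqref{Exp}, we get
\[
\dot\sigma = G(t,x,p,u) - H_{ux}\xi + B^\top \pi - \dot\rho, \qquad
G := (\nabla_u H)_t + H_{ux} f - B^\top \nabla_x H .
\]
The function $G$ is affine in $u$, and $G_u = H_{ux}B - (H_{ux}B)^\top$ vanishes at $(t,\hat x(t),\hat p(t))$ by the symmetry assumption. Therefore $\dot{\hat\sigma} = G(t,\hat x,\hat p,\hat u) = G(t,\hat x,\hat p,u)$ almost everywhere. As $G$ is Lipschitz in $(x,p)$ on bounded sets,
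\[
|\dot\sigma - \dot{\hat\sigma}| \le C\big( |x-\hat x| + |p-\hat p| + \|z\|_\sim \big),
\]
and \eqref{Eclose} completes the proof.
\end{proof}

\begin{lem} \label{LTaylor}
There is $C_2>0$, independent of $r$, such that for all $u,v \in K_r$ and $\|z\|_\sim \le r$,
\[
\Big| J_z(v) - J_z(u) - \la \sigma[u,z], v-u \ra_1 - \tfrac12 \Gamma(v-u) \Big| \le C_2\, r\, \|v-u\|_1^2 .
\]
\end{lem}

\begin{proof}
Put $(x,p,u) = y[u,z]$, $\deu := v-u$ and $\Delta := x[v,z] - x$, and let $\dex$ be as in the definition of $\Gamma(\deu)$. By Gronwall's inequality,
\begin{equation} \label{EDelta}
\|\Delta\|_\infty + \|\dex\|_\infty \le C\|\deu\|_1 \le 2Cr .
\end{equation}
Functions without arguments are evaluated at $(t,x,p,u)$. Since $\la p,\Delta \ra$ vanishes at $0$ and at $T$, integrating its derivative gives
\[
0 = \int_0^T \big[ \la p, f(t,x+\Delta,v) - f \ra + \la \pi - \nabla_x H, \Delta \ra \big] \dd t .
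\]
Adding this to $J_z(v) - J_z(u)$ yields the classical increment formula
\[
J_z(v) - J_z(u) = \int_0^T \big[ H(t,x+\Delta,p,v) - H - \la \nabla_x H, \Delta \ra - \la \rho, \deu \ra \big] \dd t .
\]
Since $H$ is affine in the control, Taylor's formula shows that the integrand equals
\[
\la \sigma[u,z], \deu \ra + \tfrac12 \la H_{xx}\Delta, \Delta \ra + \la H_{ux}\Delta, \deu \ra + O\big( |\Delta|^3 + |\Delta|^2 |\deu| \big).
\]
By \eqref{EDelta}, the remainder contributes at most $Cr\|\deu\|_1^2$ to the integral.

It remains to replace $H_{xx}, H_{ux}, \Delta$ by $\hat H_{xx}, \hat H_{ux}, \dex$. As $H_{ux}$ and $B$ do not depend on the control, \eqref{Eclose} and $\|u-\hat u\|_1 \le r$ imply
\begin{equation} \label{Ecoef}
\|H_{xx} - \hat H_{xx}\|_1 + \|f_x - \hat A\|_1 + \|H_{ux} - \hat H_{ux}\|_\infty + \|B - \hat B\|_\infty \le Cr .
\end{equation}
Moreover, $\dot\Delta = f_x \Delta + B\deu + O(|\Delta|^2 + |\Delta||\deu|)$. Hence $\|\dot\Delta - \hat A\Delta - \hat B\deu\|_1 \le Cr\|\deu\|_1$, and Gronwall's inequality gives $\|\Delta - \dex\|_\infty \le Cr\|\deu\|_1$. This bound, \eqref{EDelta} and \eqref{Ecoef} show that each replacement changes the integral by at most $Cr\|\deu\|_1^2$.
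\end{proof}

Since $|\Gamma(\deu)| \le C\|\deu\|_1^2$, Lemma~\ref{LTaylor} also identifies the derivative of $J_z$ along a segment $u_\lambda := u + \lambda(v-u)$ in $K_r$:
\begin{equation} \label{Eder}
\frac{\mathrm{d}}{\mathrm{d}\lambda} J_z(u_\lambda) = \la \sigma[u_\lambda,z], v-u \ra_1, \qquad \lambda \in [0,1].
\end{equation}

\medskip\noindent
\textbf{Step 3.} We now derive the stability estimate. Fix
\[
r := \min\{ 1,\ \alpha_0,\ \gamma_0/C_1,\ c_0/(2C_2) \},
\]
let $\|z\|_\sim, \|z'\|_\sim \le r$, and let $u \in K_r$ be stationary for $z$. By Lemma~\ref{Lswitch}, Assumption (A2$_{1/2}$) applies with $\sigma = \sigma[u,z]$. Lemma~\ref{LTaylor} then gives
\begin{equation} \label{Egrowth}
J_z(v) - J_z(u) \ge \frac{c_0}{2} \|v-u\|_1^2 \qquad \text{for all } v \in K_r .
\end{equation}
In particular, $u$ minimizes $J_z$ on $K_r$. If $v$ minimizes $J_{z'}$ on $K_r$, then \eqref{Egrowth}, \eqref{Eder} and \eqref{EGron} yield
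\begin{align*}
\frac{c_0}{2}\|v-u\|_1^2 &\le \big[ J_z(v) - J_z(u) \big] - \big[ J_{z'}(v) - J_{z'}(u) \big] \\
&= \int_0^1 \la \sigma[u_\lambda,z] - \sigma[u_\lambda,z'], v-u \ra_1 \dd\lambda
\le C \|z-z'\|_Z \|v-u\|_1 .
\end{align*}
Using \eqref{EGron} once more, we find a constant $\kappa>0$ such that
\begin{equation} \label{Ekey}
\|y[u,z] - y[v,z']\| \le \kappa \|z-z'\|_Z
\end{equation}
whenever $u \in K_r$ is stationary for $z$ and $v$ minimizes $J_{z'}$ on $K_r$.

\medskip\noindent
\textbf{Step 4.} Choose $0 < \beta \le \min\{r,\beta_0\}$ with $\kappa \max\{1,T\}\beta < r$. We verify Definition~\ref{Dreg} with the constants $\alpha = r$, $\beta$ and $\kappa$.

Let $\|z\|_\sim \le \beta$, and let $(u_k)$ be a minimizing sequence for $J_z$ on $K_r$. The set $K_r$ is convex, closed and bounded in $L^2$, and the states $x[u_k,z]$ are bounded in $W^{1,\infty}$. Along a subsequence, therefore, $u_k \rightharpoonup v \in K_r$ in $L^2$ and the states converge uniformly. Since $f$ and $g$ are affine in the control, we can pass to the limit in the integrated state equation and in the cost. Thus $v$ minimizes $J_z$ on $K_r$.

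As $\hat u$ is stationary for $0$, inequality \eqref{Ekey} gives
\[
\|v - \hat u\|_1 \le \|y[v,z] - \hat y\| \le \kappa\|z\|_Z < r .
\]
So for every $u \in \U$ we have $v + \lambda(u-v) \in K_r$ for small $\lambda>0$, and \eqref{Eder} implies $\la \sigma[v,z], u-v \ra_1 \ge 0$. Given $e \in U$, take $u=e$ on the set where $\la \sigma[v,z](t), e - v(t) \ra < 0$, and $u=v$ elsewhere. It follows that this set is null. Letting $e$ run through a countable dense subset of $U$, we see that $v$ is stationary for $z$. By \eqref{EinY} and \eqref{Eequiv},
\[
y[v,z] \in F^{-1}(z) \cap \B_Y(\hat y;r).
\]

Finally, let $\|z\|_\sim, \|z'\|_\sim \le \beta$, and let $y \in F^{-1}(z)$ and $y' \in F^{-1}(z')$ be any points of $\B_Y(\hat y;r)$. By \eqref{Eequiv}, $y = y[u,z]$ and $y' = y[v,z']$, where $u,v \in K_r$ are stationary for $z$ and $z'$, respectively. By \eqref{Egrowth}, $v$ minimizes $J_{z'}$ on $K_r$, so \eqref{Ekey} gives $\|y-y'\| \le \kappa\|z-z'\|_Z$. This is the required Lipschitz estimate, and for $z=z'$ it gives uniqueness. Theorem~\ref{Tmain} is proved. \qed

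\section{A special case} \label{Sspec}

The following scalar problem shows that (A2$_{1/2}$) is strictly weaker than (A2$_1$), and that Theorem~\ref{Tmain} does not extend to any $\theta \in (0,1/2)$.

\medskip\noindent
\textbf{Example 1.} For a parameter $k>0$, consider
\[
\min \int_0^2 \big[ t-1 + k(1-x(t)) \big] u(t) \dd t, \qquad \dot x = u, \quad x(0)=0, \quad u(t) \in [0,1].
\]
Assumption (A1) holds, and the symmetry condition is automatic because $m=1$. The co-state is $p(t) = k(x(t) - x(2))$. Hence the indicator function $u^\tau$ of $[0,\tau]$ has the switching function
\begin{equation} \label{Eex}
\sigma[u^\tau,0](t) = t - 1 + k(1-\tau).
\end{equation}
In particular, $\hat u := u^1$ is stationary for $0$, and
\[
\hat\sigma(t) = t-1, \qquad \Gamma(\deu) = -k \Big( \int_0^2 \deu(t) \dd t \Big)^2 .
\]

We claim that (A2$_\theta$) holds if and only if $2\theta k<1$. For $\sigma = \hat\sigma$, $u = \hat u$ and $v = u^{1+\varepsilon}$, the left side of \eqref{EA2} equals $(\frac12 - \theta k)\varepsilon^2$, which proves necessity.

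Conversely, let $0 < \gamma_0 < 1 - 2\theta k$ and $\|\sigma - \hat\sigma\|_{1,\infty} \le \gamma_0$. Then $\dot\sigma \ge 1-\gamma_0$, the function $\sigma$ has exactly one zero $\tau \in (0,2)$, and $\sigma \in -N_\U(u)$ forces $u = u^\tau$. For $v \in \U$, let $\mu_-$ and $\mu_+$ be the integrals of $|v-u|$ over $[0,\tau]$ and $[\tau,2]$. Since $|v-u| \le 1$,
\[
\la \sigma, v-u \ra_1 \ge (1-\gamma_0) \int_0^2 |t-\tau|\,|v-u| \dd t \ge \frac{1-\gamma_0}{2} (\mu_-^2 + \mu_+^2).
\]
Also $\Gamma(v-u) = -k(\mu_+ - \mu_-)^2 \ge -k(\mu_-^2 + \mu_+^2)$ and $\mu_-^2 + \mu_+^2 \ge \frac12\|v-u\|_1^2$. Thus \eqref{EA2} holds with $c_0 = (1 - \gamma_0 - 2\theta k)/4$, and the claim follows.

For $1/2 \le k < 1$, therefore, Theorem~\ref{Tmain} gives Sbi-MR although (A2$_1$) fails. For $k=1$, Assumption (A2$_\theta$) holds for every $\theta \in (0,1/2)$. In this case, however, the function \eqref{Eex} equals $t-\tau$, so every $u^\tau$ is stationary for $0$. Then $\hat y$ is not isolated in $F^{-1}(0)$, and $F$ is not strongly bi-metrically regular at $\hat y$ for zero.

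\end{document}
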